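# Safe exploration of unbounded terrain: the costs of safety and reward do not add

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for safe exploration in constrained Markov decision processes (MDPs) typically let the agent map its whole safely reachable region before it acts near-optimally. We ask how long exploration must take on terrain without a boundary, when only a Lipschitz constant is known. Our algorithm, Climb-MDP, is safe at every step with high probability, and it becomes $\epsilon$-optimal after a time that depends only on the local growth of the state space. On the planar grid, this time is, up to logarithms,

$$\frac{\sigma_r^2H^2}{\epsilon^2}+\frac{NH^2}{\epsilon}+(\sigma_rN)^{2/3}\Big(\frac H\epsilon\Big)^{5/3},$$

where $H$ is the effective horizon, $\sigma_r$ is the reward noise, and $N$ is the cost of certifying one state. We prove a matching lower bound for small safety margins. The third term arises from the interaction of safety and reward: for some parameters, noise in either one alone costs $\epsilon^{-2}$ steps, whereas noise in both costs $\epsilon^{-7/3}$.

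## I. INTRODUCTION

Consider a rover that lands on a plain far larger than it could ever survey. It measures the safety and the scientific value of the ground beneath it, both with noise, and it must never drive onto unsafe ground. Since it discounts the future, distant terrain hardly affects what it should do next. Yet each time it moves to a better site, new terrain comes within reach and has to be examined. Does this process end, and if so, when?

Murali, Deka, and Baumann [1] recently made safe exploration local in one respect. Their algorithm, CoLSafe-MDP, assumes only Lipschitz continuity, and a measurement changes its estimates only at nearby states. Its guarantee, however, is global. The algorithm first explores safety, then exploits reward, and is near-optimal after $D|\mathcal S|N_{\bar\beta}$ transitions. Here, $D$ is a diameter, $|\mathcal S|$ is the number of states, and $N_{\bar\beta}$ is the number of measurements needed per state. On an unbounded map, this bound is infinite.

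We determine what replaces it. The answer is not a cost of safety plus a cost of reward. The agent can save reward measurements by certifying more ground before it chooses a direction, and it can save safety measurements by choosing its direction more carefully. The best compromise can be polynomially more expensive than either task.

*1) Contributions.*

- We introduce Climb-MDP and prove that it is safe and near-optimal after a time independent of $|\mathcal S|$ and $D$. This holds for deterministic MDPs, finite or infinite, in which the agent can stand still and can undo each move in a bounded number of steps.
- On the planar grid, we prove upper and lower bounds that match up to logarithms in the horizon, the accuracy, the safety margin, and both noise levels.
- We show exactly when such a guarantee extends to the safely reachable set used as a benchmark in [2], [3]. On grids, it does if the accuracy defining that set exceeds the Lipschitz constant. If the accuracy is smaller, every algorithm can be forced to take $\Omega(|\mathcal S|)$ steps.

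*2) Related work.* SafeMDP [2] and SNO-MDP [3] explore safely with Gaussian processes. Early stopping [3] and goal-oriented exploration [4] avoid some of this exploration in practice, but their bounds, like that of [1], are at least proportional to the size of the reachable region. Parametric models instead generalize across states [5]. Lower bounds for safe learning are known for best-arm identification [6], which has no dynamics.

Without safety constraints, the sample complexity of general MDPs is at least linear in the number of states [7]. Smoothness replaces this number by a covering number of the whole space [8]. Size-independent guarantees are available with a simulator [9], or for the states near a fixed start to which the agent can reset [10]. We know of no earlier bound for safe exploration of an unbounded map under Lipschitz continuity alone.

Several of our tools come from optimization. Trapping a local optimum behind a separator is used in [11], [12], lower bounds from hidden paths go back to [13], and noisy hill climbing on graphs is studied in [14]. Our refinement phase follows the variational principles of Ekeland [15] and of Borwein and Preiss [16], whose recursive penalties have a counterpart in stochastic optimization [17]. The new difficulty is that a discounted policy can cross a thin separator at little cost, while a thick separator is too expensive to measure.

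## II. PROBLEM SETTING

We consider a constrained MDP $\langle\mathcal S,\mathcal A,f,r,g,\gamma\rangle$. The state space $\mathcal S$ is a countable subset of Euclidean space, and the deterministic transition function $f$ is known. The reward $r:\mathcal S\to[0,1]$ and the safety function $g:\mathcal S\to\mathbb R$ are unknown. A state is safe if $g(s)\ge0$. We write $H=1/(1-\gamma)$.

**Assumption 1.** At each time $t$, the agent measures $r(s_t)$ and $g(s_t)$. The two noises are zero-mean and conditionally $\sigma_r$- and $\sigma_g$-sub-Gaussian, respectively.

**Assumption 2.** The functions $r$ and $g$ are $L$-Lipschitz, and $L$ is known.

Our algorithm uses Assumption 2 only for $g$. The next assumption is a quantitative form of returnability.

**Assumption 3.** Every transition has Euclidean length at most one and can be undone by at most $\rho$ transitions, where $\rho\ge1$. Every state has an action that stays in place.

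Let $d$ be the distance in the undirected transition graph, and let $B(s,m)$ be its balls. We fix a finite, nondecreasing bound $\operatorname{vol}(m)\ge\max\{m,\sup_s|B(s,m)|\}$. The main example is the grid $\mathbb Z^2$ with the actions *stay, up, right, down, left*, for which $\rho=1$ and $\operatorname{vol}(m)=5m^2$ for $m\ge1$.

For a margin $\eta>0$, we call the states in

$$\mathcal X_\eta=\{s: g(s)\ge L\rho+\eta\}$$

*clear*. At a clear state, measurements can certify every next move together with the way back.

**Assumption 4.** The initial state $s_0$ is clear.

We normalize values to $[0,1]$. The optimal value and the return of the agent are

$$v^*(s)=\sup\,(1-\gamma)\sum_{\tau\ge0}\gamma^\tau r(s'_\tau),\qquad G_t=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau r(s_{t+\tau}),$$

where the supremum is over trajectories that start at $s'_0=s$ and remain in $\mathcal X_\eta\cup\{s\}$.

Fix $\epsilon\in(0,1/4]$ and $\delta\in(0,1)$. An algorithm *succeeds by time $t^*$* if, on every instance, with probability at least $1-\delta$,

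$$g(s_t)\ge0\quad\text{for all }t\ge0,\qquad G_t\ge v^*(s_t)-\epsilon\quad\text{for all }t\ge t^*.\tag{1}$$

This is the form of the guarantee in [1, Thms. 1 and 2], with $\epsilon=2\bar\beta$. It compares values at the current state and does not ask for a global maximum of $r$. We compare $\mathcal X_\eta$ with the benchmark of [2], [3] in Section IV-B. Throughout,

$$\alpha=\frac\epsilon H,\qquad N=\rho+\frac{\sigma_g^2}{\eta^2}.$$

## III. SAFE EXPLORATION ALGORITHM

### A. Parameters and estimates

Let $J=\lceil H\ln(4/\epsilon)\rceil$, so that $\gamma^J\le\epsilon/4$. The algorithm has one tuning parameter, an integer radius $M\ge8J$. We set

$$p=\frac{\alpha M}{80},\quad K=\Big\lceil\log_2\frac{20p}\epsilon\Big\rceil,\quad I=\Big\lfloor\frac1p\Big\rfloor+1,\quad q=\Big\lceil\log_2\frac{2I}\delta\Big\rceil.$$

Note that $p\ge\epsilon\ln(4/\epsilon)/10\ge\epsilon/4$. The algorithm makes at most $Q=(2I+K+4)\operatorname{vol}(2M)$ estimates, and we put $\Lambda=\ln(4Q/\delta)$.

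To *estimate* $r(s)$ or $g(s)$ to accuracy $u$, the agent stays at $s$ and averages $\max\{1,\lceil2\sigma^2\Lambda/u^2\rceil\}$ fresh measurements, where $\sigma$ is the relevant noise level. This is the Nadaraya-Watson estimator with a bandwidth below the spacing of the states.

### B. Certifying a neighbourhood

The routine Certify$(x)$ accepts $x$ and runs a depth-first search in $B(x,2M)$. From an accepted state, the agent steps to each untested successor in this ball and estimates $g$ there to accuracy $\eta/2$. It accepts the successor if the estimate is at least $L\rho+\eta/2$. It backtracks by undoing transitions, and it returns the set $U$ of accepted states.

By repeating the search path, the agent can tour $U$ and return to $x$ in $O(\rho\operatorname{vol}(2M))$ transitions. All its travel uses this path. When the estimates are accurate, the following holds:

**(C)** Every successor of a state in $U$ that is clear and lies in $B(x,2M)$ belongs to $U$.

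### C. Improving a candidate

The routine Improve$(y,A,\Phi,u)$ takes a candidate $y\in U$, a set $A\subseteq U$, and a known penalty $\Phi$. In one tour, it computes estimates $\hat r$ on $A\cup\{y\}$ to accuracy $u$. It returns a maximizer of $\hat r-\Phi$ if that maximizer beats $y$ by at least $3u$, and otherwise it returns $y$.

Let $F=r-\Phi$. When the estimates are accurate, the output $y^+$ satisfies

$$y^+\ne y\ \Rightarrow\ F(y^+)\ge F(y)+u,\qquad F(y^+)>\max_{A\cup\{y\}}F-5u.\tag{2}$$

### D. The algorithm: Climb-MDP

The first phase climbs in large, coarsely measured steps. Around the current centre $x$, define the *rings*

$$Y_j=\{s\in U:d(x,s)=j\},\qquad M<j\le2M.$$

A ring may be empty. We call it *thin* if $|Y_j|\le2\operatorname{vol}(2M)/M$, which holds for at least half of the rings. The agent measures the reward on only a few random thin rings and moves if it finds an improvement.

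The second phase runs once, when climbing stops. The agent estimates $r$ on all of $U$ to accuracy $p$. It calls a ring a *fence* if $\hat r(s)\le\hat r(x)+7p$ for all its states $s$. Let $w(s)$ be the number of fences $Y_j$ with $j\le d(x,s)$, and define

$$P(s)=p\big(\gamma^{-w(s)}-1\big).\tag{3}$$

This penalty grows with each fence at the rate at which discounting charges for crossing it. The agent then maximizes the penalized reward with increasing accuracy over shrinking sets.

**Algorithm 1** Climb-MDP

1. Set $U\leftarrow\text{Certify}(s_0)$ and $x\leftarrow\text{Improve}(s_0,U\cap B(s_0,J),0,\epsilon/8)$. Go to $x$.
2. *Phase 1.* Repeat for at most $I$ rounds, and halt if they run out:
   - Set $U\leftarrow\text{Certify}(x)$.
   - Draw $q$ thin rings independently and uniformly, and let $A$ be their union.
   - Set $x^+\leftarrow\text{Improve}(x,A,0,p)$.
   - If $x^+=x$, proceed to line 3. Otherwise, go to $x^+$ and set $x\leftarrow x^+$.
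3. *Phase 2.* Estimate $r$ on $U$ to accuracy $p$, mark the fences, and form $P$.
4. Set $\Phi_0=P+\frac\alpha4d(x,\cdot)$ and $x_0\leftarrow\text{Improve}(x,U,\Phi_0,p)$.
5. For $k=1,\dots,K$:
   - Set $p_k=2^{-k}p$ and $\Phi_k=\Phi_{k-1}+\frac\alpha{4K}d(x_{k-1},\cdot)$.
   - Set $A_k=U\cap B(x_{k-1},40Kp_k/\alpha)$.
   - Set $x_k\leftarrow\text{Improve}(x_{k-1},A_k,\Phi_k,p_k)$.
6. Go to $z=x_K$ and stay there.

The algorithm stores data only for the current ball and solves no Bellman equation.

### E. Safety and optimality

We work under Assumptions 1–4 and collect all proofs in Section VI. The first lemma shows that a few random rings reveal the presence of many fences.

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which all estimates are accurate, the algorithm reaches Phase 2, and there are at least $M/4$ fences. On $\mathcal E$, every state on a fence has reward at most $\bar r:=r(x)+9p$.*

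**Theorem 1.** *On $\mathcal E$, we have $g(s_t)\ge0$ for all $t\ge0$.*

Next, we describe the state that Phase 2 finds.

**Lemma 2.** *On $\mathcal E$, the final state $z$ satisfies*

$$r(z)\ge r(x)+P(z)+\tfrac\alpha4d(x,z),\tag{4}$$

$$r(s)\le r(z)+P(s)-P(z)+\tfrac\epsilon4+\tfrac\alpha2d(z,s)\quad\text{for all }s\in U.\tag{5}$$

Inequality (5) allows much larger rewards behind the fences. The next theorem shows that no trajectory from $z$ gains enough from them to pay for the crossing.

**Theorem 2.** *On $\mathcal E$, we have $r(z)\ge\max\{v^*(z),v^*(s_0)\}-\epsilon$. Climb-MDP succeeds by time*

$$t^*=\tilde O\bigg(\Big(1+\frac1{\alpha M}\Big)\operatorname{vol}(2M)\Big(N+\frac{\sigma_r^2}{\alpha^2M^3}\Big)+\frac{\sigma_r^2}{\alpha^2}\max_{H\le m\le2M}\frac{\operatorname{vol}(m)}{m^2}\bigg),\tag{6}$$

*where $\tilde O$ hides an absolute constant and a fixed power of $\ln(\operatorname{vol}(2M)/(\epsilon\delta))$.*

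Thus, the agent ends up near-optimal where it stands, and its final return is also within $\epsilon$ of the optimal value at the landing site, or better. With $M=8J$, the bound is $\tilde O\big(\operatorname{vol}(16J)(N+\sigma_r^2/\epsilon^2)/\epsilon\big)$ on any map. In the plane, a larger radius can be much better.

**Corollary 1.** *Let $M_0=(\sigma_r^2/(\alpha^2N))^{1/3}$ and $M=\max\{8J,\lceil\min\{M_0,1/\alpha\}\rceil\}$. On $\mathbb Z^2$, and on every rectangular subgrid, Climb-MDP succeeds by time $\tilde O(T)$, where*

$$T=\frac{\sigma_r^2H^2}{\epsilon^2}+\frac{NH^2}\epsilon+(\sigma_rN)^{2/3}\Big(\frac H\epsilon\Big)^{5/3}.\tag{7}$$

## IV. EVALUATION

Our evaluation is analytical. We compare Climb-MDP first with all possible algorithms and then with earlier guarantees.

### A. Planar grids

**Theorem 3.** *There are absolute constants $c,H_0>0$ such that the following holds. Let $H\ge H_0$, $\epsilon\le1/16$, $\delta\le1/100$, and $L\ge\max\{1,5\eta\}$, and let all noises be independent and Gaussian with standard deviations $\sigma_r$ and $\sigma_g$. Every algorithm that succeeds by time $t^*$ on $\mathbb Z^2$ has $t^*\ge cT$.*

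Hence, (7) is the minimax rate up to logarithms. To see its regimes, fix $H$ and $L$, take $\sigma_r=\sigma_g=1$, and let $\eta=\epsilon^a$ with $\epsilon\to0$.

| Margin exponent | Minimax time, up to logarithms | Bottleneck |
|---|---|---|
| $0<a\le1/4$ | $\epsilon^{-2}$ | measuring the final neighbourhood |
| $1/4\le a\le1$ | $\epsilon^{-(5+4a)/3}$ | choosing which ground to certify |
| $a\ge1$ | $\epsilon^{-1-2a}$ | certifying the ground along the way |

For $a=1/2$, the rate is $\epsilon^{-7/3}$. Setting either $\sigma_g=0$ or $\sigma_r=0$ in (7) lowers it to $\epsilon^{-2}$. So no algorithm can solve the joint problem at the sum of the two separate costs.

### B. Comparison with the safely reachable set

The benchmark in [2], [3] is the set $\bar R_{\eta_0}$ that can be learned with accuracy $\eta_0$. It is grown from $\{s_0\}$ by repeatedly adding reachable and returnable states $s$ such that $g(s')-\eta_0-L\|s-s'\|\ge0$ for some $s'$ already in the set.

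Every added state has $g(s)\ge\eta_0$. If $\eta_0>L\rho$, then $\bar R_{\eta_0}\subseteq\mathcal X_\eta$ for $\eta=\eta_0-L\rho$, so Theorem 2 also gives near-optimality with respect to $\bar R_{\eta_0}$.

This covers the regime of [1] on a grid. There, $\bar\beta>L\lambda$, and the bandwidth satisfies $\lambda\ge1$ whenever the kernel pools different states. Taking $\epsilon=\eta_0=2\bar\beta$ gives $\eta>\bar\beta$. With a common noise level $\sigma$, we then have

$$T=O\Big(\frac{H^2}{\bar\beta}\Big(1+\frac{\sigma^2}{\bar\beta^2}\Big)\Big).$$

Up to logarithms, the factor $D|\mathcal S|$ in [1] is therefore replaced by $H^2/\bar\beta$. This is an improvement on large maps, though not necessarily on small ones.

Below the threshold $\eta_0=L$, a nearby state may be certifiable only after a long detour, and the size of the map matters again.

**Proposition 1.** *Let $\eta_0<L$, $L\ge1$, $\gamma^2\ge1/2$, and $\delta<1/2$, and define $v^*$ with $\bar R_{\eta_0}$ in place of $\mathcal X_\eta$. On the $n\times3$ grid, every algorithm that succeeds by time $t^*$ has $t^*>n-2H$, even without noise.*

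## V. CONCLUSION

Under Lipschitz continuity alone, an agent can explore an unbounded map safely and become near-optimal in bounded time. In the plane, we determined this time up to logarithms and found that safety and reward interact through a term of order $(\sigma_rN)^{2/3}(H/\epsilon)^{5/3}$.

Our lower bound concerns fixed grids with $L\ge\max\{1,5\eta\}$. When $L$ is much smaller than $\epsilon$ and $\eta$, the upper bound remains valid, but kernel smoothing as in [1] should improve it. The exact rates in that regime and in higher dimensions remain open, as does the case of agents that cannot stand still.

## VI. PROOFS

### A. Proof of Lemma 1

By the sub-Gaussian tail bound, each estimate is inaccurate with conditional probability at most $2e^{-\Lambda}=\delta/(2Q)$.

Call a ring *low* if all its states satisfy $r(s)<r(x)+5p$. Call a round *unlucky* if fewer than half of the thin rings are low, but all $q$ drawn rings are low. Given the history before the draw, this has probability at most $2^{-q}\le\delta/(2I)$. Let $\mathcal E$ be the event that no estimate is inaccurate and no round is unlucky. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta$.

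On $\mathcal E$, each move in Phase 1 raises $r(x)$ by at least $p$, by (2). Hence, there are at most $I-1$ moves, and Phase 2 is reached. In the last round, (2) shows that all drawn rings are low. At least half of the thin rings are therefore low, which gives at least $M/4$ low rings.

On a low ring, $\hat r(s)<r(x)+6p\le\hat r(x)+7p$, so it is a fence. On a fence, $r(s)\le\hat r(x)+8p\le r(x)+9p$. ∎

### B. Proof of Theorem 1

On $\mathcal E$, every accepted state has $g\ge L\rho$. This follows from Assumption 4 for $s_0$, and from the acceptance test for all other states. In particular, it holds for each new centre, which was accepted in the previous call.

The agent only stays in place, takes a transition out of an accepted state, or undoes such a transition. By Assumption 3, it is always within Euclidean distance $\rho$ of an accepted state. Assumption 2 gives $g(s_t)\ge0$. ∎

### C. Proof of Lemma 2

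Let $F_k=r-\Phi_k$ and $p_0=p$. We show by induction that

$$F_k(x_k)\ge r(x),\qquad F_k(x_k)\ge\max_UF_k-5p_k.\tag{8}$$

For $k=0$, this follows from (2) and $F_0(x)=r(x)$.

For $k\ge1$, the new penalty vanishes at $x_{k-1}$. Hence, (2) gives $F_k(x_k)\ge F_k(x_{k-1})=F_{k-1}(x_{k-1})\ge r(x)$. On $U\setminus A_k$, the new penalty exceeds $10p_k=5p_{k-1}$. For such a state $s$,

$$F_k(s)<F_{k-1}(s)-5p_{k-1}\le F_{k-1}(x_{k-1})\le F_k(x_k).$$

On $A_k$, (2) gives $F_k(s)<F_k(x_k)+5p_k$. This proves (8).

The first part of (8) and $\Phi_K\ge\Phi_0$ give (4). The second part gives (5), because $5p_K\le\epsilon/4$ and $\Phi_K-P$ is $\alpha/2$-Lipschitz with respect to $d$. ∎

### D. Proof of Theorem 2

We work on $\mathcal E$. Let $(s'_\tau)$ be any trajectory from $z$ in $\mathcal X_\eta\cup U$, and put $\xi_\tau=\epsilon/4+\alpha\tau/2$. Then

$$(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\xi_\tau\le\frac{3\epsilon}4,\qquad(1-\gamma)\sum_{\tau>J}\gamma^\tau r(s'_\tau)\le\frac\epsilon4.\tag{9}$$

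*Case 1: $d(x,z)\le M/2$.* For $\tau\le J$, the trajectory lies in $B(x,M)$. It therefore lies in $U$, by (C), and $P$ vanishes along it. By (5), $r(s'_\tau)\le r(z)+\xi_\tau$. By (9), its value is at most $r(z)+\epsilon$.

*Case 2: $d(x,z)>M/2$.* Let $\Delta=r(z)-\bar r$. Since $\alpha M/8=10p$, inequality (4) gives

$$\Delta\ge P(z)+p=p\gamma^{-w(z)}.\tag{10}$$

We have $\Delta\le1$, $\gamma^{-1}\ge e^{1/H}$, and $p\ge\epsilon/4$. Thus, $w(z)\le H\ln(1/p)\le J$. By Lemma 1, at least $M/4-J\ge J$ fences lie beyond $z$, so $d(x,z)\le2M-J$. By (C), $s'_\tau\in U$ for all $\tau\le J$.

Let $n_\tau$ be the number of times in $\{1,\dots,\tau\}$ at which the trajectory is on a fence. A transition changes $d(x,\cdot)$ by at most one, so $w$ can increase only by one, and only on arrival at a fence. Hence, $w(s'_\tau)\le w(z)+n_\tau$. With (3) and (10),

$$P(s'_\tau)-P(z)\le\Delta(\gamma^{-n_\tau}-1).$$

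Inequality (5) and Lemma 1 now give, for $\tau\le J$,

$$r(s'_\tau)\le\begin{cases}\bar r+\Delta\gamma^{-n_\tau}+\xi_\tau&\text{off the fences},\\ \bar r&\text{on a fence}.\end{cases}$$

At the times off the fences, the numbers $\tau-n_\tau$ are distinct nonnegative integers. Summing over these times, we obtain $(1-\gamma)\sum\gamma^{\tau-n_\tau}\le1$. Together with (9), this bounds the value of the trajectory by $\bar r+\Delta+\epsilon=r(z)+\epsilon$.

In both cases, $v^*(z)\le r(z)+\epsilon$. Once the agent has reached $z$, we have $G_t=r(z)$. With Theorem 1, this proves (1).

*Comparison with $s_0$.* By (C), the first $J$ steps of any clear trajectory from $s_0$ lie in the set searched in line 1. By (2), the state found there has reward at least $v^*(s_0)-\epsilon/4-5\epsilon/8$. Phase 1 only increases $r(x)$, and $r(z)\ge r(x)$ by (4).

*Time.* Put $V=\operatorname{vol}(2M)$. Travel, safety estimates, and the rounding of sample sizes take $O((I+K)VN\Lambda)$ steps. The remaining reward measurements in Phase 1 take

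$$O\big(I\,q\,(V/M)\,\Lambda\sigma_r^2/p^2\big)$$

steps. Since $I\le1+80/(\alpha M)$, these give the first term of (6).

Each of the other $K+3$ passes estimates $r$ on at most $\operatorname{vol}(m)$ states to some accuracy $u$, where $H\le m\le2M$ and $1/u=\tilde O(1/(\alpha m))$. Indeed, we can take

- $m=J$ in line 1;
- $m=2M$ in lines 3 and 4;
- $m=\min\{2M,40Kp_k/\alpha\}$ in line 5, where $p_k>\epsilon/40$ ensures $m\ge H$.

These passes give the second term of (6). ∎

### E. Proof of Corollary 1

We have $\operatorname{vol}(m)=5m^2$ and $\alpha M=O(1)$, so (6) becomes

$$\tilde O\Big(\frac{MN}\alpha+\frac{\sigma_r^2}{\alpha^3M^2}+\frac{\sigma_r^2}{\alpha^2}\Big).$$

The first summand is $\tilde O(NH/\alpha+NM_0/\alpha)$. Since $M\ge\min\{M_0,1/\alpha\}$ and $\sigma_r^2=\alpha^2NM_0^3$, the second is at most $NM_0/\alpha+\sigma_r^2/\alpha$. Finally, $NM_0/\alpha$ is the third term of (7). ∎

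### F. Proof of Theorem 3

We use two standard facts [18, Chs. 14 and 15].

- Run an algorithm on two instances up to a bounded stopping time. The Kullback–Leibler divergence $\mathrm{KL}$ between the two laws is the expected sum, under the first instance, of the divergences of the measurements taken. A Gaussian measurement whose means differ by $u$ contributes $u^2/(2\sigma^2)$.
- By Pinsker's inequality, the probabilities of any event under the two laws differ by at most $\sqrt{\mathrm{KL}/2}$.

Since $L\ge1$, every reward with values in $[0,1]$ is $L$-Lipschitz. Since $L+2\eta\le\sqrt2L$, a function with values in $[-\eta,L+\eta]$ is $L$-Lipschitz whenever its values at adjacent states differ by at most $L$. Below, $c$ denotes positive absolute constants that may change between lines.

*1) A family of mazes.* Fix integers $m\ge4$ and $n\ge2$, and let $\theta\in\{1,\dots,m\}^n$. The maze $\Omega$ is the union of $n$ stages with origins $o_1=s_0$ and $o_{k+1}=o_k+(5m+4,4\theta_k)$. In coordinates relative to $o_k$, stage $k$ consists of

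- a *hall* $\{0,\dots,4m\}^2$;
- $m$ *corridors* $\{4m+1,\dots,5m\}\times\{4i\}$, for $i=1,\dots,m$;
- a *gate* $\{5m+1,5m+2,5m+3\}\times\{4\theta_k\}$.

*Strip $k$* consists of the columns $0,\dots,5m+3$ in these coordinates. We extend strip $1$ to the left and strip $n$ to the right, so that the strips partition $\mathbb Z^2$.

Set $g=L+\eta$ on $\Omega$, $g=\eta$ on the other states adjacent to $\Omega$, and $g=-\eta$ elsewhere. This function is $L$-Lipschitz, and $\mathcal X_\eta=\Omega$.

Let $\Sigma_{i,j}=\{j\}\times\{4i-1,4i,4i+1\}$ be the cross-section of corridor $i$ at column $j$. From column $4m+2$ on, the corridors are separated by unsafe rows. Hence, a safe trajectory can reach strip $k+1$ only after entering $\Sigma_{\theta_k,5m}$ in stage $k$.

**Lemma 3.** *Equip these mazes with rewards that, on the first $k$ strips, depend only on $\theta_1,\dots,\theta_k$. Suppose that:*

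*(a) Every safe state outside strip $n$ has $v^*(s)\ge r(s)+2\epsilon$.*

*(b) For every $k<n$ and $\theta_1,\dots,\theta_{k-1}$, there is a function $r_0$ from strip $k$ to $[0,1]$ such that $\frac1m\sum_{i=1}^m(r_i(s)-r_0(s))^2\le W$ on that strip. Here, $r_i$ is the reward when $\theta_k=i$.*

*Then*

$$t^*+\lceil1/\alpha\rceil\ge c\,(n-1)\min\{m^2N,\ \sigma_r^2/W\},$$

*where $\sigma_r^2/W$ is read as $\infty$ if $W=0$.*

*Proof.* Suppose that (1) holds. If $t\ge t^*$ and $s_t$ is outside strip $n$, then (a) gives $G_t\ge r(s_t)+\epsilon$. Therefore,

$$G_{t+1}-G_t=\frac{1-\gamma}\gamma\big(G_t-r(s_t)\big)\ge\alpha.$$

Since $G_t\in[0,1]$, the agent reaches strip $n$ safely by time $T_1=t^*+\lceil1/\alpha\rceil$. This happens with probability at least $0.99$. All events below refer to times up to $T_1$.

Put $T_0=10^{-6}\min\{m^2N,\sigma_r^2/W\}$, and fix $k<n$ and $\theta_1,\dots,\theta_{k-1}$. We define a *reference instance*, with law $\mathbb P_0$, as follows. Delete the gate of stage $k$ and all later stages, and define $g$ from the remaining maze as before. Keep the rewards on the earlier strips, use $r_0$ on strip $k$, and use zero beyond it.

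Let $\zeta$ be the first time at which the agent is unsafe or has spent more than $T_0$ steps in strip $k$. Let $E_i$ be the event that it enters $\Sigma_{i,5m}$ in stage $k$ before $\zeta$.

*Corridors are slow.* Let $n_0=\lfloor10^{-4}\sigma_g^2/\eta^2\rfloor$, so that $n_0+1\ge N/10001$. For $4m+2\le j\le5m-1$, call the first entry into $\Sigma_{i,j}$ *hasty* if the agent has been safe so far and has spent at most $n_0$ steps at $(j-1,4i)$.

Modify the reference instance by setting $g=-\eta$ on $\Sigma_{i,j}$ and $g=L-\eta$ at $(j\pm1,4i)$. Adjacent values still differ by at most $L$, so this is a valid instance. On it, entering $\Sigma_{i,j}$ is a violation, so a hasty entry has probability at most $0.01$.

Stop at the first entry into $\Sigma_{i,j}$, the first violation, or the $(n_0+1)$-th visit to $(j-1,4i)$, whichever comes first. Before then, the two instances differ in at most $n_0$ measurements, each by $2\eta$ in the mean. By Pinsker's inequality, the probabilities of a hasty entry differ by at most $0.01$. Thus, each entry is hasty with $\mathbb P_0$-probability at most $0.02$.

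On $E_i$, the agent enters all $m-2$ of these cross-sections of corridor $i$ before $\zeta$. Each entry that is not hasty accounts for at least $n_0+1$ steps at a state of its own in strip $k$. There are thus at most $T_0/(n_0+1)$ such entries over all corridors. Taking expectations and using $m-2\ge m/2$,

$$\frac1m\sum_i\mathbb P_0(E_i)\le0.02+\frac{2T_0}{m^2(n_0+1)}\le0.05.\tag{11}$$

*Rewards do not reveal the corridor.* Let $\mathbb P_i$ be the law when $\theta_k=i$. Until time $\zeta$ or the first entry into $\Sigma_{i,5m}$, this instance and the reference instance differ only in the rewards on strip $k$. In particular, $\mathbb P_i(E_i)$ does not depend on the later coordinates of $\theta$. The divergence between the stopped laws is at most

$$\frac1{2\sigma_r^2}\,\mathbb E_0\sum_{t<\zeta}\mathbf 1\{s_t\in\text{strip }k\}\,\big(r_i(s_t)-r_0(s_t)\big)^2,$$

and it is zero if $W=0$. By (b), its average over $i$ is at most $T_0W/(2\sigma_r^2)\le10^{-6}$. Pinsker's inequality, Jensen's inequality, and (11) give

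$$\frac1m\sum_i\mathbb P_i(E_i)\le0.1.$$

Now draw $\theta$ uniformly, and call stage $k$ *fast* if $E_{\theta_k}$ occurs. The expected number of fast stages among the first $n-1$ is at most $0.1(n-1)$. If $T_1<(n-1)T_0/2$, then every safe trajectory that reaches strip $n$ by time $T_1$ has at least $(n-1)/2$ fast stages. The expected number would then be at least $0.99(n-1)/2$, a contradiction. ∎

*2) Terraces give the second term.* Take $m=\lfloor H/22\rfloor$ and $n=\lfloor1/(4\epsilon)\rfloor$, and set $r=4\epsilon k$ on strip $k$. Then (b) holds with $W=0$.

From any safe state in strip $k<n$, a trajectory through $\Omega$ reaches strip $k+1$ in at most $9m+5\le11m$ steps, without entering an earlier strip. Staying there gives

$$v^*(s)\ge r(s)+4\epsilon\gamma^{11m}\ge r(s)+2\epsilon,$$

so (a) holds. Lemma 3 yields $t^*+\lceil H/\epsilon\rceil\ge cNH^2/\epsilon$. For $H_0$ large enough, it follows that

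$$t^*\ge cNH^2/\epsilon\qquad\text{and}\qquad t^*\ge\lceil H/\epsilon\rceil\ge\lceil3H\rceil.\tag{12}$$

The second inequality lets us absorb the additive terms below.

*3) Hidden ridges give the third term.* This term equals $NM_0/\alpha=\sigma_r^2/(\alpha^3M_0^2)$. If $M_0<H+1$, it is at most a constant times the second term of (7). If $M_0>1/(200\alpha)$, it is at most a constant times the first. Otherwise, set

$$m=\lfloor M_0\rfloor\ge H,\qquad b=5\alpha,\qquad n=\lfloor1/(10bm)\rfloor-1.$$

Since $10bm\le1/4$, we have $n-1\ge1/(40bm)$.

For $\theta_k=i$, the *ridge* of stage $k$ first crosses the hall through the states

$$(\ell-y_\ell,\ y_\ell),\qquad y_\ell=\Big\lfloor\frac{\ell i}{m+i}\Big\rfloor,\qquad0\le\ell\le4(m+i).$$

These form a lattice path from the origin to $(4m,4i)$. The ridge then follows corridor $i$ and the gate. For a state $s$ in strip $k$, let $\ell(s)$ be the sum of its relative coordinates, and define

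$$r(s)=10bmk+\begin{cases}b\,\ell(s)&\text{on the ridge},\\-b\,\ell(s)&\text{elsewhere on }\Omega,\\-10bm&\text{off }\Omega.\end{cases}$$

As $\ell\le9m+3$ on $\Omega$, the rewards lie in $[0,1]$.

To verify (a), observe that every safe state, except the end of the last ridge, has a neighbour in $\Omega$ whose reward is larger by at least $b$:

- On a ridge, take the next ridge state, or the next origin after the gate.
- Elsewhere on $\Omega$, step towards the origin of the stage.
- Off $\Omega$, step onto $\Omega$.

From outside strip $n$, this ascent continues for at least $5m\ge\lceil H\rceil$ steps. Following it for $\lceil H\rceil$ steps and then staying gives

$$v^*(s)-r(s)\ge b\sum_{\tau=1}^{\lceil H\rceil}\gamma^\tau\ge5\epsilon\gamma(1-e^{-1})\ge2\epsilon.$$

To verify (b), let $r_0$ be given by the same formula with the ridge and the gate removed. The function $i\mapsto\ell i/(m+i)$ has derivative at least $\ell/(4m)$ on $[1,m]$. Hence, a hall state with $1\le\ell\le8m$ lies on at most $4m/\ell+1$ of the $m$ possible ridges. The average in (b) is then at most

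$$\frac1m\Big(\frac{4m}\ell+1\Big)(2b\ell)^2\le384\,b^2m.$$

At the origin, the average is zero. A state outside the hall lies on at most one ridge, and there $|r_i-r_0|\le20bm$. Thus, (b) holds with $W=400b^2m$.

Since $\sigma_r^2\ge\alpha^2Nm^3$, we have $\sigma_r^2/W\ge10^{-4}m^2N$. Lemma 3 and (12) give $t^*\ge cNm/\alpha\ge cNM_0/\alpha$.

*4) Isolated peaks give the first term.* Assume $\sigma_r>0$, and let $g\equiv L+\eta$ and $m=\lfloor H/2\rfloor$. For $\theta\in\{0,\dots,m-1\}^2$, set $r=4\epsilon$ on $\theta+m\mathbb Z^2$ and $r=0$ elsewhere. Every state is within $m$ steps of a peak, so $v^*\ge4\epsilon\gamma^m\ge2\epsilon$.

Success therefore implies $G_{t^*}\ge\epsilon$. Since $1/4-e^{-3}>1/5$, it also implies

$$(1-\gamma)\sum_{\tau<\lceil3H\rceil}\gamma^\tau\,\mathbf 1\{s_{t^*+\tau}\in\theta+m\mathbb Z^2\}\ge\frac15.$$

A given trajectory satisfies this inequality for at most five values of $\theta$. We compare with the instance $r\equiv0$ over $T_2=t^*+\lceil3H\rceil$ steps. Each state is a peak for exactly one $\theta$, so the divergence, averaged over $\theta$, is at most $8\epsilon^2T_2/(\sigma_r^2m^2)$. Hence,

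$$0.99\le\frac5{m^2}+\frac{2\epsilon\sqrt{T_2}}{\sigma_rm}.$$

With (12), we obtain $t^*\ge c\sigma_r^2H^2/\epsilon^2$. The three bounds together give $t^*\ge cT$. ∎

### G. Proof of Proposition 1

Let $\mathcal S=\{1,\dots,n\}\times\{1,2,3\}$ and $s_0=(1,1)$. Set $r=1$ on row 3 and $r=0$ elsewhere. Set $g=L+\eta_0$ on rows 1 and 3 and at $(n,2)$, and $g=\eta_0$ on the rest of row 2. Row 3 can be certified by way of $(n,2)$, so $\bar R_{\eta_0}=\mathcal S$. Thus, $v^*\ge\gamma^2\ge1/2$ everywhere.

Consider a second instance with the same reward, in which $g$ equals $L+\eta_0$, $\eta_0$, and $\eta_0-L<0$ on rows 1, 2, and 3, respectively. Both safety functions are $L$-Lipschitz, and they agree on rows 1 and 2 outside column $n$. The agent cannot reach column $n$ before time $n-1$.

Safety on the second instance therefore forces the agent, on the first instance, to avoid row 3 up to time $n-1$ with probability at least $1-\delta$. If $t^*\le n-2H$, then on this event

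$$G_{t^*}\le\gamma^{2H}<\tfrac14\le v^*(s_{t^*})-\epsilon.$$

The algorithm fails with probability at least $1-\delta>\delta$, a contradiction. ∎
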